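# Robust Learning under Coherent Risk Measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study whether finite VC dimension, or finite pseudo-dimension, guarantees agnostic learnability when the loss on an example is a coherent risk measure over its perturbations. For the worst-case risk, VC classes are known to be learnable. We show that the general answer is no, even for improper learners: the optimal risk can be approximated within a factor of two, and within no smaller factor. We then examine the two properties that set spectral risk measures apart. Comonotone additivity restores the classical sample complexity $O((d+\log(1/\delta))/\epsilon^2)$. Law invariance restores learnability, but the rate can be arbitrarily slow. Our learners rest on numerical integration of quantiles.

## 1 Introduction

In robust learning, a predictor is evaluated on perturbed versions $z$ of a test input $x$. The resulting losses $L(z)$ may be summarized by their mean, their maximum, or their conditional value-at-risk (CVaR) [19]. Each of these is a coherent risk measure [4], of the form

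$$\rho_x(L)=\sup_{Q\in\mathcal Q_x}\int L\,dQ, \tag{1}$$

where $\mathcal Q_x$ is a family of distributions of $z$. The quantity (1) is also the *distributional adversarial loss* of Ahmadi et al. [3], which models an attack followed by random noise, as in randomized smoothing.

An important special case is a spectral risk measure (SRM) [1],

$$\mathrm S(L)=\int_0^1\varphi(\beta)\,\mathrm V_\beta(L)\,d\beta. \tag{2}$$

Here $\mathrm V_\beta$ is the $\beta$-quantile under a reference perturbation law, and $\varphi$ is a nondecreasing probability density. An SRM has two properties beyond coherence: it is additive over comonotone losses, and it is law invariant.

The problem addressed here is whether every class of finite dimension $d$ is learnable under (1), with no restriction on the families $\mathcal Q_x$. We settle it, and determine what each of the two properties contributes.

- First, under comonotone additivity, $O((d+\log(1/\delta))/\epsilon^2)$ examples suffice, with a universal constant. This is optimal.
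- Second, under law invariance, every class of finite dimension is learnable. However, for classification with abstention, the sample complexity can grow arbitrarily fast in $1/\epsilon$, already for $d=1$.
- Third, under coherence alone, VC classes need not be learnable. Twice the optimal risk is attainable at the classical rate, and the factor two cannot be lowered with any amount of data.

Our starting point is the work of Pandey, Prashanth and Bhat [17], who estimate (2) by applying the trapezoidal rule to empirical quantiles on a finite grid. We use this device to construct predictors. In the comonotone case, we apply it to the pointwise quantiles of an ensemble, and show that one grid node is nearly as good as the whole ensemble. In the law-invariant case, we show that finitely many quantile grids serve an entire family of SRMs.

For the worst-case risk, Montasser, Hanneke and Srebro [16] proved that VC classes are learnable, but only improperly. Montasser [15] obtained excess risk $O(\sqrt{(d\log^2n+\log(1/\delta))/n})$ using bagging, and Hanneke and Shaeiri [10] obtained the optimal rate. That special case of our first result is therefore theirs. Raman, Subedi and Tewari [18] treat $\Lambda$-Lipschitz functions of the error probability with $O((d\Lambda^2\log(\Lambda/\epsilon)+\log(1/\delta))/\epsilon^2)$ examples. For an SRM, $\Lambda$ is of order $\sup\varphi$, whereas our bound does not involve $\varphi$. For the general loss (1), the bounds of [3] require each family to have at most $k$ members, or to be approximated by $k$ representatives, and they grow with $k$. For families of point masses, [16] shows that improper learning removes any dependence on $k$. Our third result shows that for general families it does not.

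Section 2 fixes the model. Sections 3, 4 and 5 treat comonotone, law-invariant and general coherent risk measures, respectively. The proofs are collected in Section 6, and Section 7 concludes.

## 2 Preliminaries

Examples $e=(x,y)\in\mathcal X\times\{0,1\}$ are drawn i.i.d. from an unknown distribution $P$. A predictor is a function $f:\mathcal Z\to\mathcal A$, where $\mathcal Z$ is the space of perturbed inputs and $\mathcal A\subseteq\mathbb R$. Given a loss $\ell:\mathcal A\times\{0,1\}\to[0,1]$ and a class $\mathcal H$ of predictors, let

$$r(f,e)=\rho_x\big(\ell(f(\cdot),y)\big),\qquad R(f)=\mathbb E\,r(f,e),\qquad R^*=\inf_{h\in\mathcal H}R(h).$$

The learner knows $\mathcal H$, $\ell$ and the nonempty families $\mathcal Q_x$. It may be randomized, and it may output any predictor. We do not restrict computation, and we adopt the usual measurability conventions of PAC learning. The letter $C$ denotes universal constants, whose value may change.

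Two assumptions are in force throughout.

**(A1)** The function $\ell(\cdot,0)$ is nondecreasing, and $\ell(\cdot,1)$ is nonincreasing.

**(A2)** The class $\mathcal H$ has pseudo-dimension at most $d$, where $d\ge1$. That is, the sets $\{(z,s):h(z)>s\}$, $h\in\mathcal H$, have VC dimension at most $d$.

Assumption (A1) covers the 0–1 loss and bounded nonincreasing margin losses. It also covers the *abstention loss*, for which $\mathcal A=\{0,\frac12,1\}$ and $\ell(a,y)=|a-y|$. When $\mathcal A=\{0,1\}$, pseudo-dimension is VC dimension.

Bounded functions $L,L'$ are *comonotone* if $(L(z)-L(z'))(L'(z)-L'(z'))\ge0$ for all $z,z'$. We call the risk **comonotone** if every $\rho_x$ is additive on such pairs. Examples are SRMs, the supremum over a perturbation set, and convex combinations of these. On a finite space, the comonotone risks are the Choquet integrals of normalized monotone submodular set functions [20].

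For $L$ with values in $[0,1]$ and reference law $\mu$, the SRM (2) equals

$$\mathrm S_g(L)=\int_0^1 g\big(\mu(L>t)\big)\,dt,\qquad g(p)=\int_{1-p}^1\varphi(\beta)\,d\beta .$$

The function $g$ is concave and nondecreasing, with $g(0)=0$ and $g(1)=1$. We call the risk **law invariant** if there are laws $\mu_x$ and one family $\mathcal G$ of such functions with

$$\rho_x(L)=\sup_{g\in\mathcal G}\int_0^1 g\big(\mu_x(L>t)\big)\,dt. \tag{3}$$

This is Kusuoka's representation of law-invariant coherent risk measures [12].

An *ensemble* is a finitely supported distribution $\pi$ on $\mathcal H$. Its *quantile predictors* are

$$f^\pi_\beta(z)=\min\{a:\pi(h(z)\le a)\ge\beta\},\qquad \beta\in(0,1],$$

and $f_0^\pi(z)$ is the smallest value of $h(z)$ on the support of $\pi$. Finally, let

$$\mathcal E_t(f,y)=\{z:\ell(f(z),y)>t\},\qquad \mathrm{err}^\pi_{t,y}(z)=\pi\{h:z\in\mathcal E_t(h,y)\}.$$

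## 3 Comonotone risk measures

### 3.1 Learning scheme

For each finite multiset of examples, fix a member of $\mathcal H$ that minimizes the sum of $r(h,e)$ over the multiset, up to an additive error of $1$. Given a sequence $S$ of examples, let $\mathrm{Bag}(S)$ be the law of this minimizer on a uniformly random subset of the positions of $S$. This is a form of bagging [6].

Draw $3n$ examples, write $S_j=(e_1,\dots,e_j)$, and form the ensemble

$$\widehat\pi=\frac1n\sum_{j=n}^{2n-1}\mathrm{Bag}(S_j). \tag{4}$$

Let $\beta_k=k/m$ for $k=0,\dots,m$. The output $\widehat f_{n,m}$ is the predictor among $f^{\widehat\pi}_{\beta_0},\dots,f^{\widehat\pi}_{\beta_m}$ with the least empirical risk on the last $n$ examples.

### 3.2 Sample complexity bounds

**Theorem 1 (Optimal rate: comonotone case).** *Suppose that the risk is comonotone, and let $\epsilon\in(0,1)$. If $m\ge2/\epsilon$ and $n\ge Cd/\epsilon^2$, then*

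$$\mathbb P\big(R(\widehat f_{n,m})>R^*+\epsilon\big)\le3\exp\Big(-\frac{n\epsilon^2}{128}\Big).$$

*Proof.* See Section 6.1. ∎

Hence $O((d+\log(1/\delta))/\epsilon^2)$ examples suffice. With the 0–1 loss and $\mathcal Q_x=\{\delta_x\}$, the problem is ordinary agnostic classification, for which this many are necessary [21, Theorem 6.8]. The risk measure in Theorem 1 may vary arbitrarily with $x$, and no reference law is needed.

## 4 Law-invariant risk measures

### 4.1 Learning scheme

A supremum of SRMs need not be comonotone, so a different scheme is required. Fix $m$, and discretize (3) by setting

$$p_k(f,e)=\mu_x\big(\mathcal E_{k/m}(f,y)\big),\quad k=1,\dots,m,\qquad \Psi(p)=\sup_{g\in\mathcal G}\frac1m\sum_{k=1}^m g(p_k).$$

Inequalities between vectors are coordinatewise. Lemma 4 below provides a *finite* set $\mathcal M_m\subset[0,1]^m$, depending only on $\mathcal G$ and $m$, such that

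$$\text{every }p\in[0,1]^m\text{ has a }b\in\mathcal M_m\text{ with }p\le b\text{ and }\Psi(b)\le\Psi(p)+2/m. \tag{5}$$

Each *budget* $b\in\mathcal M_m$ is a grid of quantile levels: the constraint $p_k\le b_k$ says that the $(1-b_k)$-quantile of the loss is at most $k/m$.

Let $\eta=1/(4m^2)$. A block $e_1,\dots,e_n$ of examples produces candidate predictors as follows.

1. Go through all $(b^1,\dots,b^n)\in\mathcal M_m^n$ for which some $h\in\mathcal H$ satisfies $p(h,e_i)\le b^i$ for every $i$.
2. For each $T\subseteq[n]$, choose $h_T\in\mathcal H$ satisfying these constraints for $i\in T$. The choice depends only on the multiset $\{(e_i,b^i):i\in T\}$.
3. Let $\pi$ be the law of $h_T$ for uniform $T$. For each $T$, add the pointwise median
$$\mathrm{med}\big(f^\pi_\eta,\;h_T,\;f^\pi_{1-\eta}\big). \tag{6}$$

A block gives at most $(2|\mathcal M_m|)^n$ candidates. We use $G$ independent blocks, and let $\widetilde f$ be the candidate with the least empirical risk on $n'$ further examples. Enumerating the budgets and then validating follows the agnostic-to-realizable reduction of Hopkins et al. [11].

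### 4.2 Sample complexity bounds

**Theorem 2 (Learnability: law-invariant case).** *Suppose that the risk is law invariant. Let $\epsilon,\delta\in(0,1)$ and $m=\lceil8/\epsilon\rceil$. For suitable $n,G,n'$, the scheme uses at most $Cd\,m^{14}\log(2|\mathcal M_m|/\delta)$ examples, and*

$$\mathbb P\big(R(\widetilde f)>R^*+\epsilon\big)\le\delta.$$

*Proof.* See Section 6.2. ∎

The bound is linear in $d$ and does not depend on the laws $\mu_x$. It depends on the risk measure through $|\mathcal M_m|$, for which Lemma 4 gives no estimate. The next theorem shows that no general estimate exists.

**Theorem 3 (Arbitrarily slow rates: law-invariant case).** *Consider the abstention loss. There is a class of pseudo-dimension $1$ with the following property. For every sequence $n_1,n_2,\dots$ of positive integers, there is a law-invariant risk such that, for every $l\ge1$ and every learner using $n_l$ examples, some distribution $P$ gives*

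$$\mathbb P\big(R(\widehat f)>R^*+2^{-l}/100\big)\ge\tfrac12 .$$

*Proof.* See Section 6.3. ∎

**Remark 1.** A third loss value is needed in Theorem 3. Under the 0–1 loss, $p(f,e)$ has the form $(s,\dots,s,0)$, and such vectors are totally ordered. Restricting the proof of Lemma 4 to them gives at most $m+1$ budgets. The bound of Theorem 2 is then polynomial in $1/\epsilon$, uniformly over $\mathcal G$.

## 5 General coherent risk measures

### 5.1 Learning scheme

In this section $\mathcal A=\{0,1\}$, the loss is the 0–1 loss, and the families $\mathcal Q_x$ are arbitrary. We form the ensemble (4) from $2n$ examples and output its majority vote $f^{\widehat\pi}_{1/2}$.

### 5.2 Approximation bounds

**Theorem 4 (Optimal factor: coherent case).**

**(i)** *If $\epsilon\in(0,1)$ and $n\ge Cd/\epsilon^2$, then*

$$\mathbb P\big(R(f^{\widehat\pi}_{1/2})>2R^*+\epsilon\big)\le2\exp\Big(-\frac{n\epsilon^2}{128}\Big).$$

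**(ii)** *For every $\alpha\in[1,2)$, there are a class of VC dimension at most $C\log\frac4{2-\alpha}$, finite families $\mathcal Q_x$, and $\epsilon_0>0$ with the following property. For every $n$ and every learner using $n$ examples, some distribution $P$ gives*

$$\mathbb P\big(R(\widehat f)\ge\alpha R^*+\epsilon_0\big)\ge\tfrac12 .$$

*Proof.* See Section 6.4. ∎

With $\alpha=1$, part (ii) exhibits a single VC class that no rule can learn under the distributional adversarial loss. The families in this example are finite, but their sizes are unbounded.

**Remark 2.** Lemma 3 below shows that a predictor allowed to draw $h\sim\widehat\pi$ *after* the perturbation is chosen attains factor one. The factor two is thus the exact worst-case cost of committing to a classifier.

## 6 Proofs

We use two standard facts about independent uniform signs $\sigma_i$.

- **(F1)** If $W\subseteq\{0,1\}^N$ has VC dimension at most $d$, then $\mathbb E\sup_{w\in W}|\sum_i\sigma_iw_i|\le C\sqrt{dN}$ [22, Chapter 5].
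- **(F2)** If $W\subseteq\mathbb R^N$ is bounded and the $\phi_i$ are $1$-Lipschitz, then $\mathbb E\sup_{w\in W}\sum_i\sigma_i\phi_i(w_i)\le\mathbb E\sup_{w\in W}\sum_i\sigma_iw_i$ [21, Lemma 26.9].

### 6.1 Proof of Theorem 1

Define the relaxed loss and risk of an ensemble by

$$\bar r(\pi,e)=\int_0^1\rho_x(\mathrm{err}^\pi_{t,y})\,dt,\qquad \bar R(\pi)=\mathbb E\,\bar r(\pi,e).$$

Both are convex in $\pi$, by (1). We first bound $\bar R(\widehat\pi)$, and then pass to a quantile predictor by the trapezoidal rule. The first step needs only the identity

$$r(f,e)=\int_0^1\rho_x\big(\mathbb 1_{\mathcal E_t(f,y)}\big)\,dt. \tag{7}$$

For the 0–1 loss, (7) is immediate. It also holds for every comonotone risk. Indeed, such a risk is additive on nonnegative combinations of indicators of nested sets. Apply this to $M^{-1}\sum_{k=1}^M\mathbb 1\{L>k/M\}$, which is uniformly within $1/M$ of $L$, and let $M\to\infty$.

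**Lemma 1.** *Fix $t$, labels $y_1,\dots,y_N$, distributions $Q_1,\dots,Q_N$ on $\mathcal Z$, and $1$-Lipschitz functions $\phi_i$. Put $\psi_i(h)=\phi_i\big(Q_i(\mathcal E_t(h,y_i))\big)$. Let $T$ be a uniform subset of $[N]$. For any map $T\mapsto h_T\in\mathcal H$,*

$$\sum_{i=1}^N\mathbb E[\psi_i(h_T)\mid i\notin T]\le\sum_{i=1}^N\mathbb E[\psi_i(h_T)\mid i\in T]+C\sqrt{dN}.$$

*Proof.* Let $\sigma_i=1$ if $i\notin T$, and $\sigma_i=-1$ otherwise. The difference between the two sums is $2\,\mathbb E\sum_i\sigma_i\psi_i(h_T)$. By (F2) and Jensen's inequality, this is at most

$$2\,\mathbb E\sup_{h\in\mathcal H}\sum_i\sigma_i\mathbb 1\{\ell(h(z_i),y_i)>t\},$$

where the $z_i\sim Q_i$ are drawn independently of each other and of the signs. By (A1), each indicator is a monotone function of $h(z_i)$. If a set of coordinates is shattered by these indicators, the corresponding points are therefore pseudo-shattered by $\mathcal H$. Now apply (A2) and (F1). ∎

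The next lemma adapts the leave-one-out analysis of bagging in [15], which fixes a bad perturbation for each held-out example. Here we fix a bad distribution.

**Lemma 2.** *Assume (7). Let $S=(e_1,\dots,e_N)$, and let $S^{-i}$ omit $e_i$. For every $h^*\in\mathcal H$,*

$$\sum_{i=1}^N\bar r(\mathrm{Bag}(S^{-i}),e_i)\le\sum_{i=1}^N r(h^*,e_i)+C\sqrt{dN}.$$

*Proof.* Let $h_T$ be the chosen minimizer for the examples indexed by $T$. Given $i\notin T$, its law is $\pi_i=\mathrm{Bag}(S^{-i})$.

Fix $t$. Choose $Q_i\in\mathcal Q_{x_i}$ that attains $\rho_{x_i}(\mathrm{err}^{\pi_i}_{t,y_i})$ to within $1/N$. This choice does not depend on $T$. Lemma 1, with each $\phi_i$ the identity, gives

$$\sum_i\rho_{x_i}(\mathrm{err}^{\pi_i}_{t,y_i})\le1+C\sqrt{dN}+2\,\mathbb E\sum_{i\in T}\rho_{x_i}\big(\mathbb 1_{\mathcal E_t(h_T,y_i)}\big).$$

Integrate over $t$ and use (7). The last term becomes

$$2\,\mathbb E\sum_{i\in T}r(h_T,e_i)\le2+2\,\mathbb E\sum_{i\in T}r(h^*,e_i)=2+\sum_{i=1}^N r(h^*,e_i).\qquad∎$$

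We obtain a tail bound by the suffix-averaging argument of Aden-Ali et al. [2]; see [9] for its agnostic form.

**Lemma 3.** *Assume (7). For every $s>0$, with probability at least $1-2e^{-ns^2/2}$,*

$$\bar R(\widehat\pi)\le R^*+C\sqrt{d/n}+2s.$$

*Proof.* Fix $h^*$ with $R(h^*)\le R^*+n^{-1/2}$. For $n\le j<2n$, let

$$\xi_j=\bar r(\mathrm{Bag}(S_j),e_{j+1})-r(h^*,e_{j+1})\in[-1,1].$$

We have $\mathbb E[\xi_j\mid S_j]=\bar R(\mathrm{Bag}(S_j))-R(h^*)$. By convexity and the Azuma–Hoeffding inequality, with probability at least $1-e^{-ns^2/2}$,

$$\bar R(\widehat\pi)-R(h^*)\le\frac1n\sum_j\xi_j+s.$$

Let $\mathcal F_j$ be generated by the multiset $\{e_1,\dots,e_j\}$ and by $e_{j+1},\dots,e_{2n}$. These $\sigma$-fields grow as $j$ decreases. Since $\mathrm{Bag}$ is symmetric, $\xi_j$ is $\mathcal F_j$-measurable. Given $\mathcal F_{j+1}$, the example $e_{j+1}$ is uniform on a multiset of size $j+1$, so Lemma 2 gives $\mathbb E[\xi_j\mid\mathcal F_{j+1}]\le C\sqrt{d/n}$.

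Applying Azuma–Hoeffding in reverse order, we get $n^{-1}\sum_j\xi_j\le C\sqrt{d/n}+s$ with probability at least $1-e^{-ns^2/2}$. A union bound completes the proof. ∎

**Proof of Theorem 1.** Condition on $\widehat\pi$, and write $f_\beta=f_\beta^{\widehat\pi}$. Let $\omega_0=\omega_m=1/(2m)$ and $\omega_k=1/m$ for $0<k<m$ be the trapezoidal weights.

Fix $z,y,t$. By (A1), the function $\beta\mapsto\mathbb 1\{z\in\mathcal E_t(f_\beta,y)\}$ is monotone. Its integral is $\mathrm{err}^{\widehat\pi}_{t,y}(z)$, because for uniform $\beta$ the value $f_\beta(z)$ has the law of $h(z)$ under $\widehat\pi$. The trapezoidal rule errs by at most $1/(2m)$ on a monotone function with values in $[0,1]$. Hence

$$\sum_k\omega_k\mathbb 1_{\mathcal E_t(f_{\beta_k},y)}\le\mathrm{err}^{\widehat\pi}_{t,y}+\frac1{2m}.$$

The sets on the left are nested, so $\rho_x$ passes through the sum. This is the mechanism of threshold rounding for submodular functions [14]. Apply $\rho_x$, integrate over $t$, and take expectations over $e$. By (7),

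$$\min_kR(f_{\beta_k})\le\sum_k\omega_kR(f_{\beta_k})\le\bar R(\widehat\pi)+\frac1{2m}. \tag{8}$$

Next, let $\widehat R$ be the empirical risk on the last $n$ examples, and let $D=\max_k|\widehat R(f_{\beta_k})-R(f_{\beta_k})|$. Symmetrization gives

$$\mathbb E D\le\frac2n\int_0^1\mathbb E\max_k\Big|\sum_{i=2n+1}^{3n}\sigma_i\mathbb 1\{r(f_{\beta_k},e_i)>t\}\Big|\,dt.$$

Each indicator is monotone in $k$, so any two of them take at most three joint patterns. Thus (F1) applies with dimension $1$, and $\mathbb ED\le C/\sqrt n$. By the bounded differences inequality, $D\le C/\sqrt n+s$ with probability at least $1-e^{-2ns^2}$.

Combining this with (8) and Lemma 3, with probability at least $1-3e^{-ns^2/2}$,

$$R(\widehat f_{n,m})\le \min_kR(f_{\beta_k})+2D\le R^*+C\sqrt{d/n}+\frac1{2m}+4s.$$

Take $s=\epsilon/8$. ∎

### 6.2 Proof of Theorem 2

The integrand in (3) is nonincreasing and lies in $[0,1]$, so

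$$\Psi(p(f,e))\le r(f,e)\le\Psi(p(f,e))+1/m. \tag{9}$$

Each $g\in\mathcal G$ is nondecreasing and at most $1$, and $g(u)/u$ is nonincreasing. Hence, for $p,b\in[0,1]^m$ and $s\ge0$,

$$p\le(1+s)b\quad\Longrightarrow\quad\Psi(p)\le\Psi(b)+s. \tag{10}$$

**Lemma 4 (Finitely many quantile grids).** *There is a finite set $\mathcal M_m$ satisfying (5).*

*Proof.* We use Dickson's lemma [8] in its form for well-orders [13]: in a finite product of well-ordered sets, every subset has finitely many minimal elements, and each of its members lies above one of them.

The set $\Gamma=\{(1+1/m)^{-j}:j\ge0\}\cup\{0\}$ is well ordered by $\ge$. Therefore, for each $s\in\{0,1/m,\dots,1\}$, the set $\{b\in\Gamma^m:\Psi(b)\le s\}$ has finitely many maximal elements in the usual order, and each member lies below one of them. Let $\mathcal M_m$ collect these maximal elements over all $s$.

Given $p$, round its coordinates up to obtain $p'\in\Gamma^m$. By (10), $\Psi(p')\le\Psi(p)+1/m$. Round $\Psi(p')$ up to a multiple $s$ of $1/m$, and take a maximal element $b\ge p'$ for this $s$. ∎

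**Proof of Theorem 2.** Fix $h^*\in\mathcal H$. For each example $e$, let $b(e)$ be the first member of $\mathcal M_m$ that satisfies (5) for $p(h^*,e)$. These budgets are feasible, so the scheme tries them on every block.

Take $N=n+1$ examples with these budgets, and define $h_T$ for $T\subseteq[N]$ as in the scheme. Let $\pi_i$ be the law of $h_T$ given $i\notin T$, and let $\mathbb E_i$ denote expectation over $T$ under this conditioning. For $T\not\ni i$, let $f_{i,T}$ be the predictor (6) formed from $\pi_i$ and $h_T$. It is a candidate of the block that omits $e_i$.

*Step 1: error sets.* Fix $i$ and $k$. Abbreviate $\mu=\mu_{x_i}$, $b=b_k(e_i)$, $\mathcal E(f)=\mathcal E_{k/m}(f,y_i)$ and $\mathrm{err}=\mathrm{err}^{\pi_i}_{k/m,y_i}$. Put

$$A=\{\mathrm{err}\ge\eta\},\qquad A'=\{\mathrm{err}\ge1-\eta\}\subseteq A.$$

We claim that

$$\mathcal E(f_{i,T})\subseteq(\mathcal E(h_T)\cap A)\cup(A'\setminus\mathcal E(h_T)). \tag{11}$$

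Suppose that $y_i=0$, so that the predictions with loss above $k/m$ form an upper set. If the median at $z$ lies in this set, then so do at least two of its three arguments. If $f_\eta^{\pi_i}(z)$ is one of them, then $z\in A'$. Otherwise they are $h_T(z)$ and $f^{\pi_i}_{1-\eta}(z)$, and $z\in\mathcal E(h_T)\cap A$. For $y_i=1$, exchange the roles of the two quantiles. Since $A'\subseteq A$, (11) follows.

*Step 2: most examples are good.* Let $X=\mu(\mathcal E(h_T)\cap A)$ and

$$\Delta_{ik}=\mathbb E_i(X-b)_+/\mu(A),$$

with $\Delta_{ik}=0$ if $\mu(A)=0$. For each $k$, apply Lemma 1 with $Q_i=\mu(\cdot\mid A)$ and $\phi_i(u)=(u-b/\mu(A))_+$. If $\mu(A)=0$, take $\phi_i=0$ and any $Q_i$. When $i\in T$, the hypothesis $h_T$ meets the budget of $e_i$, so $\psi_i(h_T)=0$. Thus $\sum_i\Delta_{ik}\le C\sqrt{dN}$.

Call $i$ *good* if $\Delta_{ik}\le\eta^2$ for all $k$. The fraction of indices that are not good is at most $Cm\eta^{-2}\sqrt{d/N}$. This is at most $1/m$ if $n=\lceil Cdm^{12}\rceil$ with $C$ large enough.

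*Step 3: the loss on a good example.* For good $i$ and any $k$,

$$\eta\mu(A)\le\int_A\mathrm{err}\,d\mu=\mathbb E_iX\le b+\eta^2\mu(A).$$

Since $\eta\le1/4$, this gives $\mu(A)\le2b/\eta$, and so $\mathbb E_i(X-b)_+\le2\eta b$. Next,

$$(1-\eta)\mu(A')\le\mathbb E_iX\le(1+2\eta)b.$$

Hence $\mu(A')\le2b$, and $\mathbb E_i\,\mu(A'\setminus\mathcal E(h_T))\le\eta\mu(A')\le2\eta b$. By (11),

$$\mathbb E_i\big(p_k(f_{i,T},e_i)-b_k(e_i)\big)_+\le4\eta\,b_k(e_i).$$

In particular, if $b_k(e_i)=0$, then $p_k(f_{i,T},e_i)=0$ for all $T\not\ni i$. Apply (10) with $s=\sum_{k:b_k>0}(p_k-b_k)_+/b_k$, whose expectation is at most $4\eta m=1/m$. Together with (9) and (5), this yields

$$\mathbb E_i\,r(f_{i,T},e_i)\le\Psi(b(e_i))+2/m\le r(h^*,e_i)+4/m.$$

*Step 4: validation.* Average over $i$, and bound the loss by $1$ on indices that are not good. By exchangeability, the best candidate of a block has expected risk at most $R(h^*)+5/m$. Since $h^*$ was arbitrary, this expectation is at most $R^*+5/m$.

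Take $G=\lceil m^2\log(2/\delta)\rceil$. By Hoeffding's inequality across blocks, with probability at least $1-\delta/2$ some candidate has risk at most $R^*+6/m$. Take

$$n'=\big\lceil m^2\log\big(4G(2|\mathcal M_m|)^n/\delta\big)\big\rceil.$$

With probability at least $1-\delta/2$, all empirical risks of candidates are within $1/m$ of their means. On both events, $R(\widetilde f)\le R^*+8/m$. The total $Gn+n'$ satisfies the stated bound. ∎

### 6.3 Proof of Theorem 3

Both lower bounds hide an index $i$ by showing the learner random sets that omit it. This device was used in [16] against proper learners. We add *anchor* examples, which force even an improper learner to guess $i$.

*The class.* Let $\mathcal Z=\{u_s,w_s:s\ge1\}$. For $i\ge1$, put

$$h_i(u_s)=\tfrac12\mathbb 1\{s\le i\},\qquad h_i(w_s)=\tfrac12+\tfrac12\mathbb 1\{s\ge i\}.$$

At every point, $h_i(z)$ is monotone in $i$. Two thresholded values thus take at most three joint patterns, and the pseudo-dimension is $1$.

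*The risk measure.* For each $l\ge1$, let $K_l=2^{n_l+1}+2$ and $M_l=2^{l+8}$. For $1\le j\le K_l$, put

$$a_{l,j}=\tau_lM_l^{\,j-1},\qquad b_{l,j}=\tau_lM_l^{\,1-j}.$$

Choose $\tau_l>0$ recursively so that $M_1a_{1,K_1}\le1$ and $M_la_{l,K_l}\le b_{l-1,K_{l-1}}$ for $l\geq2$. Define

$$g_{l,j}(p)=\tfrac12\min\{1,p/a_{l,j}\}+\tfrac12\min\{1,p/b_{l,j}\},\qquad \rho^{(l)}=\max_j\mathrm S_{g_{l,j}},\qquad \rho=\sum_{l\ge1}2^{-l}\rho^{(l)}.$$

Then $\rho$ has the form (3), where $\mathcal G$ consists of all sums $\sum_l2^{-l}g_{l,j_l}$.

Fix $l$, and drop it from $K,M,\tau,a_j,b_j,g_j$. For a loss $L$ with values in $\{0,\frac12,1\}$, let $p=\mu(L\ge\frac12)$ and $q=\mu(L=1)$. Then

$$\mathrm S_{g_j}(L)=\tfrac14\Big(\min\{1,\tfrac p{a_j}\}+\min\{1,\tfrac p{b_j}\}+\min\{1,\tfrac q{a_j}\}+\min\{1,\tfrac q{b_j}\}\Big). \tag{12}$$

*The distributions.* We identify an input $x$ with its law $\mu_x$. For $2\le i\le K-1$, the distribution $P_i$ draws one of the following.

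- With probability $2/5$ each, it draws $(\delta_{u_K},0)$ or $(\delta_{w_K},1)$.
- With probability $1/10$, it draws the *anchor*, which has label $1$. Its law puts mass $a_j$ on $w_j$ and $b_j$ on $u_{j+1}$ for each $j<K$, and the remainder on $w_K$.
- With probability $1/10$, it draws a *test*, which has label $0$ and is indexed by a uniform subset $A$ of $[K-1]\setminus\{i\}$. Its law puts mass $a_j$ on $u_j$ and $b_j$ on $w_j$ for each $j\in A$, mass $b_K$ on $w_K$, and the remainder on $u_K$.

The listed masses total at most $4a_{K-1}\le1$, so these laws are well defined.

*The risk of $h_i$.* It has no loss on the two point masses. On the anchor, and on every test with $i\notin A$,

$$p\le\sum_{j<i}a_j+\sum_jb_j\le4a_i/M,\qquad q\le\sum_{j\ge i}b_j\le2b_i.$$

Hence $q/a_j\le2/M$ for every $j$. Moreover, $p/a_j\le4/M$ when $j\ge i$, and $q/b_j\le2/M$ when $j<i$. By (12), $\rho^{(l)}\le\frac12+2/M$.

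For $l'<l$, the bound $p\le a_K$ and the choice of scales give $\rho^{(l')}\le1/M$. For $l'>l$, we use $\rho^{(l')}\le1$. Therefore

$$R^*\le R(h_i)\le\frac15\Big(\frac32\,2^{-l}+\frac2M\Big). \tag{13}$$

*The risk of an arbitrary predictor.* Let $j(f)$ be the least $j\le K$ with $f(w_j)=1$, and let $j(f)=K$ if there is none. We claim that under $P_i$,

$$j(f)\ne i\quad\Longrightarrow\quad R(f)\ge\frac15\cdot\frac32\,2^{-l}+\frac{2^{-l}}{80}. \tag{14}$$

If $f(u_K)\ne0$ or $f(w_K)\ne1$, the point masses give $R(f)\ge1/5$, which suffices. Otherwise $q\ge b_K$ on the anchor and on every test. On all these examples, $\rho^{(l)}\ge\frac12$ and $\rho^{(l')}=1$ for $l'>l$. This accounts for the first term in (14).

By (12), $\rho^{(l)}\ge\frac34$ whenever $p\ge a_s$ and $q\ge b_s$ for some $s$. Write $j=j(f)$.

- Suppose that $j\ge2$ and $f(u_j)=0$. On the anchor, $w_{j-1}$ has loss at least $\frac12$ and $u_j$ has loss $1$. The condition holds with $s=j-1$.
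- Otherwise $j<K$, and either $j=1$ or $f(u_j)\ge\frac12$. On every test with $j\in A$, the condition holds with $s=j$; for $j=1$ we use $a_1=b_1$. Since $j\ne i$, half of the tests have $j\in A$.

In either case, the loss is larger by at least $2^{-l}/4$ on an event of probability at least $1/20$. This proves (14). By (13), the excess risk is then at least $2^{-l}(\frac1{80}-\frac1{640})>2^{-l}/100$.

*Guessing the index.* Define $P_0$ like $P_i$, but with $A$ uniform over all subsets of $[K-1]$. Then $P_i\le2P_0$. For a learner using $n_l$ examples,

$$\frac1{K-2}\sum_{i=2}^{K-1}\mathbb P_i\big(j(\widehat f)=i\big)\le\frac{2^{n_l}}{K-2}\sum_{i=2}^{K-1}\mathbb P_0\big(j(\widehat f)=i\big)\le\frac12.$$

So for some $i$, we have $j(\widehat f)\ne i$ with probability at least $1/2$ under $P_i$. ∎

### 6.4 Proof of Theorem 4

**Part (i).** Identity (7) holds for the 0–1 loss, so Lemma 3 applies. If the majority vote errs at $z$, then at least half of the ensemble errs there. Hence $\mathbb 1\{f^{\widehat\pi}_{1/2}\ne y\}\le2\,\mathrm{err}^{\widehat\pi}_{t,y}$ for all $t\in[0,1)$, and $R(f^{\widehat\pi}_{1/2})\le2\bar R(\widehat\pi)$. Take $s=\epsilon/8$ in Lemma 3.

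**Part (ii).** Let $B=\lceil8/(2-\alpha)\rceil$. Let $\mathcal Z$ consist of the finite subsets of $\mathbb N$ that are unions of at most $B+2$ intervals, including the empty set. Put $h_i(z)=\mathbb 1\{i\in z\}$ for $i\in\mathbb N$.

Any $D$ members of $\mathcal Z$ cut $\mathbb N$ into at most $2(B+2)D+1$ intervals on which their joint pattern is constant. If they are shattered, then $2^D\le2(B+2)D+1$. The VC dimension is thus $O(\log B)$.

For $K>2B$, let $\mathcal Z_K=\{z\in\mathcal Z:z\subseteq[K]\}$. Call a predictor $f$ *diffuse* if

$$f(J)=0\ \text{ and }\ f([K]\setminus J)=1\qquad\text{for all }J\subseteq[K]\text{ with }|J|\le B. \tag{15}$$

For diffuse $f$ and $y\in\{0,1\}$, define

$$v_y=\min_Q\max_{i\le K}Q(h_i\ne y),$$

where $Q$ ranges over distributions on the nonempty set $\{z\in\mathcal Z_K:f(z)\ne y\}$. The next lemma is in the spirit of the junta theorem of Austrin, Guruswami and Håstad [5] for $(2+\varepsilon)$-SAT.

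**Lemma 5.** *If $f$ is diffuse, then $v_0+v_1\le1+2/B$.*

*Proof.* By the minimax theorem, there are distributions $p,q$ on $[K]$ such that, for all $z\in\mathcal Z_K$,

$$f(z)=1\Rightarrow p(z)\ge v_0,\qquad f(z)=0\Rightarrow q([K]\setminus z)\ge v_1. \tag{16}$$

Let $J=\{i:p(i)+q(i)>2/B\}$ and $W=[K]\setminus J$. Then $|J|\le B$, so (15) and (16) give $p(W)\ge v_0$ and $q(W)\ge v_1$.

Suppose first that $q(W)\ge p(W)$. We may assume that $v_0>2/B$, since $v_1\le1$. Fix $0<\lambda<v_0-2/B$. On a circle of circumference $p(W)$, lay out the elements $i\in W$ in increasing order, as consecutive segments of lengths $p(i)$. Choose a uniformly random arc of length $\lambda$, and let $z$ be the set of elements whose segments start in the arc.

The set $z$ has the form $I\setminus J$, where $I$ is a possibly empty cyclic interval of $[K]$. Hence both $z$ and $[K]\setminus z$ belong to $\mathcal Z_K$. Every segment has length at most $2/B$, so

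$$p(z)\le\lambda+2/B<v_0.$$

Each element of $W$ belongs to $z$ with probability $\lambda/p(W)$, so some outcome has $q(z)\ge\lambda$. For this outcome, (16) gives first $f(z)=0$, and then $1-\lambda\ge v_1$. Letting $\lambda$ increase to $v_0-2/B$ proves the claim.

If $p(W)>q(W)$, exchange the roles of $p$ and $q$. For any $0<\lambda<v_1-2/B$, we obtain $z$ with $q(z)<v_1$ and $p(z)\ge\lambda$. Now (16) gives first $f([K]\setminus z)=1$, and then $1-\lambda\ge v_0$. ∎

*The families.* For each $K>2B$ and each label $y$, there are two kinds of input.

- The *anchor* has as its family all distributions $Q$ on $\mathcal Z_K$ with $\max_{i\le K}Q(h_i\ne y)\le\frac14$. This is a nonempty polytope. Replacing it by its finitely many vertices leaves (1) unchanged.
- The *test* indexed by $A\subseteq[K]$ has one point mass for each $J\subseteq A$ with $|J|\le B$. The mass sits at $J$ if $y=0$, and at $[K]\setminus J$ if $y=1$. Similar perturbation sets appear in the oracle lower bound of [15].

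Given $n$, take $K=2^{n+2}B$ and $a=2^{-B-1}$. For $i\in[K]$, the distribution $P_i$ draws a uniform label. With probability $a$, the input is the anchor for that label. Otherwise it is the test for that label, with $A$ a uniform subset of $[K]\setminus\{i\}$. The hypothesis $h_i$ has no loss on these tests, so $R^*\le a/4$.

*Diffuse predictors.* Take a distribution attaining $v_y$, and give it weight $\min\{1,1/(4v_y)\}$. Put the remaining weight on $\emptyset$ if $y=0$, and on $[K]$ if $y=1$. All of $h_1,\dots,h_K$ predict $y$ at that point, so the mixture lies in the anchor's polytope. The loss of $f$ on this anchor is therefore at least $\min\{1,1/(4v_y)\}$.

Using $1/v_0+1/v_1\ge4/(v_0+v_1)$ and Lemma 5, we obtain

$$R(f)\ge a\min\Big\{\frac12,\frac1{2(v_0+v_1)}\Big\}\ge\frac a4\Big(2-\frac4B\Big). \tag{17}$$

*Other predictors.* If $f$ is not diffuse, let $J(f)$ be the first set that violates (15), in some fixed order. Put $J(f)=\emptyset$ for diffuse $f$.

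Suppose that $f$ is not diffuse and $i\notin J(f)$. Then $f$ has loss $1$ on every test that has the violated label and satisfies $J(f)\subseteq A$. These tests have probability at least $(1-a)2^{-B-1}\ge a/2$. Thus (17) holds for every $f$ with $i\notin J(f)$.

*Guessing the index.* Define $P_0$ like $P_i$, but with $A$ uniform over all subsets of $[K]$. Since $P_i\le2P_0$,

$$\frac1K\sum_{i=1}^K\mathbb P_i\big(i\in J(\widehat f)\big)\le\frac{2^n}K\,\mathbb E_0|J(\widehat f)|\le\frac14 .$$

Hence, for some $i$, the bound (17) holds for $\widehat f$ with probability at least $3/4$ under $P_i$. Finally, $2-4/B\ge\alpha+(2-\alpha)/2$ and $R^*\le a/4$. So (17) implies $R(\widehat f)\ge\alpha R^*+\epsilon_0$ with $\epsilon_0=(2-\alpha)a/8$, which does not depend on $n$. ∎

## 7 Conclusions

Robust learnability of VC classes does not extend from the worst-case risk to all coherent risks, where the best possible guarantee is a factor of two. Either of the two additional properties of an SRM restores learnability. Comonotone additivity also preserves the classical rate, while law invariance permits arbitrarily slow rates.

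Several questions remain. Theorem 1 uses the monotonicity in (A1) to obtain nested error sets, and we do not know whether it holds for all quasi-convex losses. We have not optimized the exponent in Theorem 2. Our schemes enumerate exponentially many subsamples, and oracle-efficient versions would be of interest, particularly for randomized smoothing [7].
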